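\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\0}{\mathbf{0}}

\begin{document}
\title[Rates of convergence of greedy scaling]{Greedy tensor scaling, partial minimization\\
and uncomputable rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greedy Sinkhorn algorithm converges geometrically on every positive tensor. We determine which rates occur. A number in $(0,1)$ is the rate of convergence on a rational input if and only if it is the limit of a computable sequence of rationals. In particular, the rate can be an uncomputable number. For positive tensors of one fixed size, no algorithm can distinguish a rate below $\delta$ from a rate above $1-\delta$. Both results also hold for the Gauss--Southwell method for positive definite linear systems. For rates close to $1$, the first one holds for the Greenkhorn algorithm on positive matrices.
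\end{abstract}

\keywords{Tensor scaling, Sinkhorn algorithm, Greenkhorn algorithm, partial minimization, Gauss--Southwell method, rate of convergence, undecidability}
\subjclass[2020]{03D35, 03D78, 15A69, 65F10, 65F35, 65K05, 90C25}
\maketitle

\section{Introduction}\label{sec:intro}
Write $[n]=\{1,\ldots,n\}$. Let $\cA\in\otimes^d\R^n$ be a positive tensor whose entries sum to $1$, and let $\s_j(\cA)\in\R^n$ be its $j$-th marginal. Given positive probability vectors $\bp_1,\ldots,\bp_d$, exactly one scaling $[a_{i_1,\ldots,i_d}\exp(\sum_j y_j(i_j))]$ of $\cA$ has these marginals. For $\cA$ proportional to $\exp(-\lambda\mathcal C)$, this scaling solves the entropic relaxation of the tensor optimal transport problem with cost $\mathcal C$.

Friedland \cite{Fri20} computes it by \emph{partial minimization}: at each step a convex function is minimized over the block of variables in which its gradient is largest. We study three algorithms of this kind.
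\begin{itemize}
\item[(SA)] The \emph{Sinkhorn algorithm} of \cite{Fri20} chooses the mode $j$ for which the component of $\s_j(\cA)$ orthogonal to $\bp_j$ has the largest $\ell_1$ norm. It rescales this mode to have the marginal $\bp_j$. In our examples all $\bp_j$ are uniform, and the rule maximizes $\|\s_j(\cA)-\bp_j\|_1$.
\item[(GS)] The \emph{Gauss--Southwell method} solves $H\x=\bb$, where $H$ is symmetric positive definite, starting from $\x=\0$. It chooses $i$ with the largest $|(H\x-\bb)_i|$, and changes $x_i$ so that the $i$-th equation holds.
\item[(GA)] The \emph{Greenkhorn algorithm} \cite{AWR17} scales a positive matrix, one row or column at a time. It chooses the row or column with the largest value of $s-\pi+\pi\log(\pi/s)$, where $s$ is its current sum and $\pi$ is its prescribed sum.
\end{itemize}
Denote by $R_k$ the residual after $k$ steps. This is the total $\ell_1$ error of the marginals for SA and GA, and $\|H\x_k-\bb\|_1$ for GS. Near the solution it is comparable to the distance from the solution. The \emph{rate of convergence} is
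\[
\rho=\lim_{k\to\infty}R_k^{1/k},
\]
when this limit exists.

All three algorithms converge geometrically. For SA and for general partial minimization see \cite[Theorems 3.3 and A.4]{Fri20}. Other estimates for greedy scaling are in \cite{KS21,KSP22,LHCJ22}, and for GS in \cite{NSLFK15}. These results bound the rate from above. When the blocks are taken in a fixed cyclic order, the rate is known exactly. For the Gauss--Seidel method the rate per sweep is the modulus of an eigenvalue of the iteration matrix. For alternating matrix scaling, which is SA with $d=2$, the rate is governed by the singular values of the limit \cite{Kni08}; see \cite{He26} for recent global estimates. Such eigenvalues and singular values are algebraic numbers when the data are rational. One would like a similar description for the greedy order.

We give a complete description, and it is of a different nature. Call a real number \emph{limit computable} if it is the limit of a computable sequence of rationals. This class contains all computable numbers, and also numbers such as $\sum 2^{-i}$, where $i$ runs over the indices of the Turing machines that halt. Our main results are Theorems \ref{thm:rates} and \ref{thm:gap}:
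\begin{enumerate}
\item \emph{A number $\rho\in(0,1)$ is the rate of SA on a rational positive tensor with rational marginals if and only if $\rho$ is limit computable.} The same holds for GS. It holds for GA on an interval $(\rho_0,1)$.
\item \emph{For each $\delta>0$ it is undecidable whether SA converges at a rate below $\delta$ or above $1-\delta$, even for positive tensors of a fixed size and uniform marginals.} The same holds for GS with a fixed matrix $H$.
\end{enumerate}
Thus there is no effective formula for the rate, and no effective estimate that is close to it on all inputs. The rates in the first result persist under small changes of the starting point.

Our tensors have a large number of modes, and we do not settle small values of $d$, such as $d=3$. The results concern the run on a given input. They do not concern the supremum of the rate over all starting points.

The closest earlier results that we know show that greedy orders can be irregular. Davis, Mallat and Avellaneda \cite{DMA97} found chaotic behavior in matching pursuit, and Borodin and Kopeck\'a \cite{BK20} found aperiodic orders of remotest projections. Piecewise linear maps can simulate Turing machines \cite{KCG94}, and such simulations show that several stability problems are undecidable \cite{BBKT01,Gam02}. Those constructions use interactions that go in one direction. Here the interaction is a symmetric matrix, each step is an exact minimization, and the iterates always converge. Our first result is similar in spirit to the characterization of entropies by Hochman and Meyerovitch \cite{HM10}.

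\subsection{Summary of the paper}
Section \ref{sec:game} is combinatorial. We define a game with timers on the edges of a bipartite graph and show that it simulates counter machines. We then turn it into a process that always serves the earliest deadline. In Section \ref{sec:real} a deadline $h$ becomes a residual of size $\eta^h$, so that the earliest deadline is the largest residual. We construct inputs on which SA, GS and GA follow this process forever. Section \ref{sec:rates} contains the main theorems. Appendix \ref{app} has two perturbation lemmas on partial minimization.

\section{A game with timers}\label{sec:game}
\subsection{Counter machines}
A \emph{counter machine} has finitely many states and finitely many counters, which hold nonnegative integers. At each step the state determines an output bit and, for each counter, a command $+1$, $0$ or $-1$. The command $-1$ \emph{fails} on an empty counter and leaves it empty. The next state is a function of the present state and of the set of failures. There are universal counter machines \cite{Min67}. We denote the output bits by $\omega_1,\omega_2,\ldots$, and call $\lim_N(\omega_1+\cdots+\omega_N)/N$ the \emph{density} of the output.

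\begin{lemma}\label{lem:density}
There is a counter machine such that every limit computable $\xi\in[0,1]$ is the density of its output for a suitable initial content of the counters.
\end{lemma}
\begin{proof}
Write $\xi=\lim p_i/i$, where $0\le p_i\le i$ is a computable sequence of integers. The machine runs two processes in parallel. The first is universal and receives a program for this sequence as its input. It stores the next pair $(p_{i+1},i+1-p_{i+1})$ in a spare set of counters.

Meanwhile, the second process holds $(p_i,i-p_i)$. By moving these numbers to empty counters, it prints a block of length $i+O(1)$ with $p_i+O(1)$ ones. It prints this block at least once, and repeats it until the next pair is ready. Then the two sets of counters exchange roles.

The proportion of ones in the blocks tends to $\xi$. The length of a block is negligible compared with the total length of the preceding ones. Hence the density is $\xi$.
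\end{proof}

\subsection{Timers and circuits}\label{subsec:timers}
Let $G$ be a simple bipartite graph with sides $V_1,V_2$, and let $K\ge2$. Each edge $e$ has a \emph{timer}, which is an integer $c_e\ge0$. The game is played in rounds $s=0,1,\ldots$. In a given round an edge is \emph{due} if $c_e=0$, and a vertex is \emph{active} if it lies on a due edge. All timers are then updated:
\begin{equation}\label{game}
c_e\leftarrow\begin{cases}c_e-1+K&\text{if both ends of $e$ are active},\\ c_e-1&\text{otherwise}.\end{cases}
\end{equation}
The use of expiring timers as a model of computation resembles the Waterfall Model \cite{Wat}. The symmetric rule \eqref{game} is the one that partial minimization can implement.

A \emph{period} consists of $K$ rounds, and the \emph{slot} of round $s$ is $s\bmod K$. The number $c_e+s \bmod K$ does not depend on $s$, and we call it the slot of $e$. We say that $e$ holds $\lfloor c_e/K\rfloor$ \emph{tokens}. In these terms \eqref{game} reads as follows.
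\begin{itemize}
\item In its own slot, an empty edge is due and stays empty. A nonempty edge loses a token, unless both its ends are active.
\item In any other slot, an edge gains a token if both its ends are active, and is unchanged otherwise.
\end{itemize}

A \emph{circuit} consists of a simple bipartite graph $\Gamma$ and of \emph{gates}, numbered $1,\ldots,K-1$. Each gate is located at a vertex, and a vertex may carry several gates. Each edge holds tokens. It \emph{feeds} one gate located at one of its ends, and it is \emph{charged} by some of the other gates located at its ends.

In each period the gates are evaluated in increasing order. The value of a gate $\gamma$ is $1$ if some edge feeding $\gamma$ is empty, and $0$ otherwise. Each nonempty edge feeding $\gamma$ then loses a token. If the value is $1$, each edge charged by $\gamma$ gains a token.

\begin{lemma}\label{lem:circuit}
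For every circuit there is a game on a graph $G\supset\Gamma$ in which the tokens on $\Gamma$ move as in the circuit. No vertex is active in slot $0$. The number of active vertices in slot $\gamma$ is
\begin{equation}\label{count}
(\text{value of }\gamma)+\#\{\text{empty edges feeding }\gamma\}+2\,\#\{\text{edges charged by }\gamma\}.
\end{equation}
\end{lemma}
\begin{proof}
Give each edge of $\Gamma$ the slot of the gate that it feeds. Whenever an edge $jl$ is charged by a gate $\gamma$ located at $j$, attach to $l$ a new empty pendant edge with slot $\gamma$. We call it a \emph{clock}. The outer end of a clock is active only when the clock is due. Hence a clock never gains a token, and is due in every period.

Consider slot $\gamma$, where $\gamma$ is located at $j$. The due edges are the empty edges feeding $\gamma$ and the clocks with slot $\gamma$. Thus $j$ is active if and only if $\gamma$ has value $1$. A neighbor $l$ of $j$ in $\Gamma$ is active if and only if $jl$ is charged by $\gamma$ or is an empty edge feeding $\gamma$. No other vertex of $\Gamma$ is active. This gives \eqref{count}.

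No two neighbors of $j$ are adjacent. So the only changes of tokens on $\Gamma$ are on the edges at $j$, and they are those prescribed by the circuit.
\end{proof}

\begin{lemma}\label{lem:machine}
For every counter machine there is a game which performs one step of the machine in each period, and in which no vertex is active in slot $0$. The graph $G$ and the number $K$ do not depend on the initial content of the counters. For some constant $\alpha_0\ge 0$ and for $i=1,2$, the number of active vertices in $V_i$, summed over the rounds of the first $N$ periods, is
\begin{equation}\label{active}
\alpha_0N+2(\omega_1+\cdots+\omega_N)+O(1).
\end{equation}
\end{lemma}
\begin{proof}
We construct a circuit and apply Lemma \ref{lem:circuit}.

\emph{Logic.} Call an edge charged by exactly one gate a \emph{wire}. A wire that feeds a later gate starts empty. A wire that feeds an earlier gate starts with at most one token. In both cases it delivers the most recent value of the gate that charges it. Hence a gate fed by wires computes the NAND of its inputs.

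Next to each gate $\gamma$ we put, at the same vertex, a gate $\bar\gamma$ fed by a pendant wire that is charged by $\gamma$. It computes the negation of $\gamma$. So we can evaluate any Boolean circuit, and a vertex can pass a bit on unchanged. Replace each wire between two vertices carrying gates by a path of two or three wires. This makes the graph simple and bipartite, with the original vertices on any prescribed sides. Wires that feed earlier gates carry the state of the machine to the next period.

\emph{Counters.} A counter is an edge charged by two gates, one at each end. It is the only edge feeding a third, later gate. For the commands $+1,0,-1$ the two gates supply $2,1,0$ tokens respectively. The third gate then removes one token if there is one. Its value is $1$ exactly when the command fails. This completes the simulation.

\emph{Counting.} Let $S_\gamma$ be the sum of the values of $\gamma$ over the first $N$ periods. A wire charged by $\gamma$ is found empty $N-S_\gamma+O(1)$ times. A counter feeding $\gamma$ is found empty $S_\gamma$ times. By \eqref{count}, the total number of active vertices is $k_0N+\sum_\gamma k_\gamma S_\gamma+O(1)$, with integer coefficients.

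Take two disjoint copies of the circuit, so that all $k_\gamma$ become even. A new vertex with a single gate, fed by a wire charged by $\gamma$, adds $4N-2S_\gamma+O(1)$ to the total. If the wire is charged by the complementary gate, it adds $2N+2S_\gamma+O(1)$. By adding such vertices we make the coefficient of the output gate equal to $2$, and all other $k_\gamma$ equal to $0$. The coefficient $\alpha_0$ of $N$ is nonnegative, as the clocks alone contribute at least $2N$.

Finally, add a copy of the whole construction with the sides exchanged. Then each side contributes \eqref{active}.
\end{proof}

\subsection{From timers to deadlines}\label{subsec:schedule}
Consider a game in which no vertex is active in slot $0$. Attach a new \emph{leaf} to each vertex of $G$. Let $V_i'$ be the set of the leaves attached to $V_i$. The new graph $G^+$ is bipartite, with the \emph{left} side $V_1\cup V_2'$ and the \emph{right} side $V_2\cup V_1'$. Let $E$ be its set of edges. Fix an even $m\ge|E|$ and distinct labels $\ell(e)\in[m]$ for $e\in E$. Put
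\[
g=6m,\qquad T=(K+1)g.
\]
For an edge $jl$ define the \emph{delays}
\begin{equation}\label{delays}
\begin{aligned}
w_{jl}&=m,& w_{lj}&=Kg-m &&\text{if } j\in V_1,\ l\in V_2,\\
w_{jl}&=m,& w_{lj}&=T-m &&\text{if } j\in V_1'\cup V_2'.
\end{aligned}
\end{equation}

Each edge $e$ carries a \emph{marker}, which sits at one of its ends and has an integer \emph{deadline} $h_e$. To \emph{fire} a vertex $j$ is to move every marker at $j$ to the other end $l$ of its edge, and to add $w_{jl}$ to its deadline. The \emph{schedule} repeatedly fires the vertex that holds the earliest deadline. (This is edge reversal \cite{BG89} with priorities.) For $k\ge0$ denote by $h_e(k)$ the deadlines just before firing number $k$, by $t_k$ the earliest one, and by $j_k$ the vertex fired.

We say that the markers \emph{represent round $s$} if the following holds.
\begin{itemize}
\item The marker of each edge $e$ of $G$ is in $V_1$, and $h_e=sT+gc_e+\ell(e)$, where $c_e$ is the timer in round $s$.
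\item The other markers are at the leaves. Their deadlines are $sT+2m+\ell(e)$ in $V_1'$, and $sT+4m+\ell(e)$ in $V_2'$.
\end{itemize}
We start with the markers that represent round $0$.

\begin{lemma}\label{lem:schedule}
\begin{enumerate}[\upshape (a)]
\item The earliest deadline always belongs to a unique marker.
\item From the representation of round $s$ the schedule reaches that of round $s+1$ by firing, in this order, the active vertices of $V_1$, the active vertices of $V_2$, and all the vertices of $V_1'$, $V_1$, $V_2'$, $V_2$.
\item Any $2K$ consecutive rounds contain a run of consecutive firings consisting of all left vertices followed by all right vertices.
\item Let $\sigma=2/(K+1)$. Then $t_k\le h_e(k)\le(2-\sigma)t_k+C$ for all $e$ and $k$, where $C$ depends on the initial timers.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) All delays are multiples of $m$, so $h_e\equiv\ell(e)\pmod m$.

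(b) Divide $(sT,sT+g]$ into six intervals of length $m$. The deadlines in the first one are those of the due edges. So each active vertex of $V_1$ fires once. The markers of the due edges are now in $V_2$, with deadlines in the second interval. The other edges of $G$ have deadlines beyond $sT+g$. So each active vertex of $V_2$ fires once. Now all edges of $G$ have deadlines beyond $sT+g$, and the markers that made a round trip are those of the edges with two active ends.

The last four intervals contain only deadlines of the edges at the leaves. They fire $V_1'$, $V_1$, $V_2'$, $V_2$ in turn. The markers of these edges return to the leaves, with deadlines increased by $T$. Each marker of $G$ completes exactly one further round trip and ends in $V_1$. A round trip adds $Kg=T-g$ to its deadline, in agreement with \eqref{game}.

(c) Take the firings of $V_1,V_2',V_2$ in slot $K-1$, and those of $V_1'$ in the following slot $0$.

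(d) In round $s$ we have $t_k\ge sT$. A timer grows by at most $K-1$ in a round. Hence $h_e(k)\le sT+s(K-1)g+C=(2-\sigma)sT+C$.
\end{proof}

\section{Greedy scaling}\label{sec:real}
\subsection{A quadratic model}\label{subsec:model}
Let $1/\eta\ge100m$ be an integer. For $e=jl\in E$ put $\theta_e=\eta^{(w_{jl}+w_{lj})/2}$. Let $\bE_0$ be a Euclidean space with an orthonormal basis $f_{e,j}$, indexed by the edges $e$ and their ends $j$. Define the positive definite operator
\begin{equation}\label{defH}
H=I-\sum_{e=jl\in E}\theta_e\bigl(f_{e,j}f_{e,l}^\top+f_{e,l}f_{e,j}^\top\bigr).
\end{equation}
Write $\z=\sum a_{e,j}f_{e,j}$, and let $\z_j$ be the part of this sum that belongs to the vertex $j$. Minimization of $\langle H\z,\z\rangle$ over $\z_j$ is the linear map
\[
L_j\z=\z-(H\z)_j,\qquad\text{that is,}\quad a_{e,j}\leftarrow\theta_ea_{e,l}\ \text{ for all } e=jl.
\]
Its effect on $H\z$ is to replace each term $rf_{e,j}$ by $\theta_erf_{e,l}$. Thus the terms of $H\z$ move like markers.

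Each algorithm will measure the term $rf_{e,j}$ as $v_{e,j}|r|$, with \emph{weights} $v_{e,j}>0$ that satisfy
\begin{equation}\label{weights}
\theta_e\,v_{e,l}/v_{e,j}=\eta^{w_{jl}}\qquad\text{for } e=jl.
\end{equation}
By the definition of $\theta_e$, the two conditions on an edge are equivalent. Let $j(e,k)$ be the position of the marker of $e$ just before firing $k$. Define $\z^{(k)}\in\bE_0$ by
\begin{equation}\label{resid}
H\z^{(k)}=\sum_{e\in E}\frac{\eta^{h_e(k)}}{v_{e,j(e,k)}}\,f_{e,j(e,k)}.
\end{equation}
Then \eqref{weights} gives $\z^{(k+1)}=L_{j_k}\z^{(k)}$. By Lemma \ref{lem:schedule}(a), one term of \eqref{resid} belongs to $j_k$ and has measured size $\eta^{t_k}$. The measured sizes of all the other terms sum to at most $m\eta^{t_k+1}\le0.01\eta^{t_k}$.

In each construction below, the error lies in a space $\bE=\bE_0\oplus\bE_1$, and $H$ is extended by the identity on $\bE_1$. The update of all the variables of a vertex $j$ is a smooth map $F_j$ with $F_j(\0)=\0$. We call the maps $F_j$ \emph{admissible} if their derivatives at $\0$ have two properties:
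\begin{itemize}
\item $DF_j(\0)$ acts as $L_j$ on $\bE_0$, and maps $\bE_1$ to itself;
\item their product along any $2K$ consecutive rounds vanishes on $\bE_1$.
\end{itemize}
Let $\y^{(k+1)}=F_{j_k}(\y^{(k)})$ for admissible maps, and fix $\zeta>0$. Lemma \ref{lem:track} shows that if $\varepsilon>0$ is small and $\y^{(0)}$ lies in a small ball around $\varepsilon\z^{(0)}$, then
\begin{equation}\label{track}
\|\y^{(k)}-\varepsilon\z^{(k)}\|\le\zeta\Lambda_k\quad\text{for all }k\ge0,\qquad\text{where }\Lambda_k=\varepsilon\eta^{t_k}.
\end{equation}
We always choose $\zeta$ after all the parameters of the construction.

It remains to check that the greedy rule, applied at $\y^{(k)}$, performs $F_{j_k}$. If this holds for all $k$, however ties are broken, we say that the algorithm \emph{follows the schedule}. We denote by $n_j$ the number of steps that it spends on a firing of $j$. Let $E_*=E\cup\{*\}$, where the spare symbol $*$ is used only in Subsection \ref{subsec:gap}.

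\subsection{Positive tensors}\label{subsec:SA}
The modes are the $d$ vertices of $G^+$. Each mode has the index set $[Q]^{E_*}$, where $Q=2\eta^{-T}$. Thus $n=Q^{|E_*|}$. We give this set the uniform probability measure. Let $\bE$ consist of the tuples $\y=(\y_j)$ of functions on it with mean zero, with the $L^2$ inner product.

Let $e=jl$, where $w_{jl}=m$. Put $v_{e,l}=1$ and $v_{e,j}=\theta_e\eta^{-m}$, so that \eqref{weights} holds. At either end of $e$, with weight $v$, we take as the basis vector a function of the $e$-th coordinate of the index. It takes each of the values $\pm1/v$ at $Qv^2/2$ points of $[Q]$, and vanishes at the others. The functions belonging to one mode are orthonormal, and $\|f_{e,j}\|_{L^1}=v_{e,j}$. Define the rational tensor $\cU$ by
\begin{equation}\label{defU}
u_{i_1,\ldots,i_d}=n^{-d}\prod_{e=jl\in E}\bigl(1-\theta_ef_{e,j}(i_j)f_{e,l}(i_l)\bigr).
\end{equation}
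Each factor is at least $1-\eta^m$, so $\cU$ is positive. Different factors depend on different coordinates. Hence all marginals of $\cU$ are uniform. The joint marginal of two modes has density $1-\theta_ef_{e,j}\otimes f_{e,l}$ if they are the ends of an edge $e$, and is uniform otherwise.

Let $\cA(\y)$ be the probability tensor proportional to $[u_{i_1,\ldots,i_d}\exp(\sum_j\y_j(i_j))]$. Expanding the exponential, we obtain
\begin{equation}\label{marg}
n\,\s_j(\cA(\y))=1+(H\y)_j+O(\|\y\|^2).
\end{equation}
Scaling of the mode $j$ subtracts from $\y_j$ the logarithm of \eqref{marg}, up to a constant. So $DF_j(\0)\y=\y-(H\y)_j$. On $\bE_1=\bE_0^\perp$ this map erases the $j$-th component, and therefore each round annihilates $\bE_1$. Thus the maps $F_j$ are admissible.

Let $\zeta$ and $\varepsilon$ be small. By \eqref{resid}, \eqref{track} and \eqref{marg}, the $\ell_1$ error of the $j$-th marginal of $\cA(\y^{(k)})$ lies in $[0.98\Lambda_k,1.02\Lambda_k]$ for $j=j_k$. It is at most $0.02\Lambda_k$ for the other modes. Hence SA follows the schedule, with $n_j=1$.

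\subsection{Linear systems}\label{subsec:GS}
Define integers $o_j\ge0$ as follows. Let $o_j=0$ on $V_2$ and $o_j=Kg/2-m$ on $V_1$. For the leaf $j'$ attached to $j$ let $o_{j'}=o_j+T/2-m$. By \eqref{delays}, weights $v_{e,j}$ proportional to $\eta^{o_j}$ satisfy \eqref{weights}.

The vertex $j$ receives the set of coordinates $I_j=\{\pm1\}^{E_*}\times[M_j]$, of size $n_j$. We write its elements as $(\chi,b)$. Let $\bE=\bigoplus_j\R^{I_j}$, and let $f_{e,j}(\chi,b)=\chi_e/\sqrt{n_j}$ on $I_j$. Let $D$ be the diagonal matrix that equals $D_j$ on $I_j$. Given $r\in\N$, we use one of two choices:
\[
\text{(i)}\quad M_j=r,\ D_j=\eta^{o_j};\qquad\qquad
\text{(ii)}\quad M_j=r\eta^{-2o_j},\ D_j=1.
\]
In both cases $v_{e,j}=D_j/\sqrt{n_j}$ satisfies \eqref{weights}, and $H$ and $\z^{(0)}$ are rational.

We run GS on the system $DHD\x=\bb$, with $\bb=-DH\y^{(0)}$. In the variable $\y=\y^{(0)}+D\x$ the residual vector is $DH\y$, and a step is $y_i\leftarrow y_i-(H\y)_i$. The diagonal block of $H$ on $I_j$ is the identity. So a step in $I_j$ does not change the other residuals in $I_j$. Updating all of $I_j$, in any order, gives $F_j\y=\y-(H\y)_j$. As above, these maps are admissible.

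Let $j=j_k$. At $\y^{(k)}$ all residuals in $I_j$ have modulus in $[0.98\Lambda_k,1.02\Lambda_k]$. All other residuals have modulus at most $0.02\Lambda_k$. Updating any subset of $I_j$ changes $\langle\y,f_{e,j}\rangle$ by at most $2\Lambda_k/v_{e,j}$. For $e=jl$, this changes the residuals in $I_l$ by at most
\begin{equation}\label{cross}
2\Lambda_k\theta_ev_{e,l}/v_{e,j}\le2\eta\Lambda_k.
\end{equation}
Hence GS updates every coordinate of $I_j$ once before it leaves $I_j$. So it follows the schedule.

\subsection{Positive matrices}\label{subsec:GA}
Take the sets $I_j$ of choice (ii), with $r\ge100$. The sets of the left vertices index the rows, and those of the right vertices index the columns. The two sides of $G^+$ have the same number $\nu\le m$ of vertices.

For $i=(\chi,b)\in I_j$ let the prescribed sum $\pi_i$ be proportional to $M_j+b$, with $\sum_{i\in I_j}\pi_i=1/\nu$. Then
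\begin{equation}\label{pi}
2/3\le\nu n_j\pi_i\le4/3.
\end{equation}
Use the inner product $\sum_i\pi_iy_iy_i'$, and let $f_{e,j}(\chi,b)=\sqrt\nu\,\chi_e$ on $I_j$. These vectors are orthonormal. For a row $i\in I_j$ and a column $i'\in I_l$ put
\[
u_{i,i'}=\pi_i\pi_{i'}\bigl(1-\theta_ef_{e,j}(i)f_{e,l}(i')\bigr)\quad\text{if } e=jl\in E,
\]
and $u_{i,i'}=\pi_i\pi_{i'}$ if $j,l$ are not adjacent. This matrix $U$ is positive and rational, and has the prescribed row and column sums.

Consider the scalings $[u_{i,i'}\exp(y_i+y_{i'})]$. Let $\bE$ be the space of the vectors $\y$, modulo the vector that equals $1$ on the rows and $-1$ on the columns. The relative error of the sum of a row or column $i$ is
\begin{equation}\label{relerr}
\phi_i=(H\y)_i+\bar y+O(\|\y\|^2),
\end{equation}
where $\bar y=\sum_{i'}\pi_{i'}y_{i'}$ is the mean of $\y$ over the opposite side. A step subtracts $\log(1+\phi_i)$ from $y_i$, and does not change the other errors on the same side.

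Thus $DF_j(\0)$ acts as $L_j$ on $\bE_0$. Let $\bE_1$ consist of the classes of the vectors orthogonal to all $f_{e,j}$. There $DF_j(\0)$ replaces $\y_j$ by the constant $-\bar y$. The run of firings in Lemma \ref{lem:schedule}(c) makes $\y$ equal to one constant on the rows and to its negative on the columns. This is zero in $\bE$. So the maps $F_j$ are admissible.

GA maximizes $\pi_i(\phi_i-\log(1+\phi_i))$. Equivalently, it maximizes a priority of the form $\sqrt{\pi_i}\,|\phi_i|(1+O(\phi_i))$. Let $j=j_k$, and use the weights $v_{e,j}=1/\sqrt{n_j}$. By \eqref{resid}, \eqref{track} and \eqref{pi}, at $\y^{(k)}$ the priorities in $I_j$ lie in $[0.7\Lambda_k,1.3\Lambda_k]$. The other priorities are at most $0.02\Lambda_k$.

Suppose that GA has updated a subset $S\subset I_j$, necessarily in decreasing order of priority. As in \eqref{cross}, the first term of \eqref{relerr} changes the priorities on the opposite side by at most $3\eta\Lambda_k$. The second term changes by $-\sum_{i\in S}\pi_i\phi_i+O(\Lambda_k^2)$, and we must show that this sum is small.

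At $\y^{(k)}$ we have $\phi_{(\chi,b)}=\psi(\chi)(1+O(\zeta+\varepsilon))$, where $\psi$ does not depend on $b$ and $\psi(-\chi)=-\psi(\chi)\ne0$. The numbers $\pi_{(\chi,b)}$ for different $b$ differ by a factor of at least $1+1/(2M_j)$. Hence, for small $\zeta,\varepsilon$ and for each $\chi$, there is at most one $b$ such that exactly one of $(\chi,b)$, $(-\chi,b)$ lies in $S$.

The complete pairs contribute $O((\zeta+\varepsilon)\Lambda_k)$ to the sum. There are at most $2^{|E_*|}$ other terms, each of modulus at most $2\sqrt{\pi_i}\Lambda_k$. By \eqref{pi} they change a priority in $I_l$ by at most
\[
\frac{3\cdot2^{|E_*|}}{\sqrt{n_jn_l}}\Lambda_k\le\frac{3\Lambda_k}{r}.
\]
So all priorities outside $I_j$ stay below $0.1\Lambda_k$, and GA follows the schedule.

\subsection{The rate of convergence of the simulation}
We summarize the three constructions.

\begin{theorem}\label{thm:sim}
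Fix a counter machine, its game from Lemma \ref{lem:machine}, and one of the above constructions. There are integers $\alpha,\beta>0$ with the following property. For each initial content of the counters there is a nonempty open set of starting points $\y^{(0)}$ on which the algorithm follows the schedule. For these points the rate exists if and only if the output has a density $\xi$, and then
\begin{equation}\label{rate}
\rho=\eta^{KT/(\alpha+\beta\xi)}.
\end{equation}
A rational input with this property can be computed from the initial content.
\end{theorem}
\begin{proof}
We have seen that the algorithm follows the schedule. The constants in Lemma \ref{lem:track} are effective, and rational inputs are dense.

The number $n_j$ has a constant value $n^{(i)}$ on $V_i$. By Lemma \ref{lem:schedule}(b) and \eqref{active}, the first $N$ periods take
\[
\alpha N+\beta(\omega_1+\cdots+\omega_N)+O(1)
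\]
steps, where $\alpha=K\sum_jn_j+\alpha_0(n^{(1)}+n^{(2)})$ and $\beta=2(n^{(1)}+n^{(2)})$. Before each step of firing $k$ the residual is within constant factors of $\Lambda_k$. In period $N$ we have $t_k=KTN+O(1)$. This gives \eqref{rate}, and shows that the rate and the density exist together.
\end{proof}

For SA, and for GS with choice (i), the numbers $\alpha,\beta$ do not depend on $\eta$. For GS and GA they are proportional to $r$.

\section{Rates of convergence}\label{sec:rates}
\subsection{The set of all rates}
We assume that ties are broken by a computable rule.

\begin{theorem}\label{thm:rates}
\begin{enumerate}[\upshape (a)]
\item For $\rho\in(0,1)$ the following are equivalent:
\begin{enumerate}[\upshape (1)]
\item $\rho$ is the rate of SA on a rational positive tensor with rational marginals;
\item $\rho$ is the rate of GS on a rational positive definite system;
\item $\rho$ is limit computable.
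\end{enumerate}
In {\upshape(1)} the marginals can be taken uniform.
\item There is $\rho_0<1$ such that $\rho\in(\rho_0,1)$ is the rate of GA on a rational positive matrix with rational marginals if and only if $\rho$ is limit computable. The same holds for GS restricted to matrices with unit diagonal.
\item Each of the three algorithms has a rational input for which $R_k^{1/k}$ has no limit.
\end{enumerate}
The examples keep their behavior under all small rescalings of the input tensor or matrix, respectively all small changes of $\bb$.
\end{theorem}
\begin{proof}
On a rational input all iterates are rational and computable. For GA, note that the difference of two priorities has the form $a+b\log c$ with rational $a,b,c$. By Lindemann's theorem it vanishes only if $a=b\log c=0$, so its sign can be computed. Hence $R_k$ is a computable sequence, and every rate is limit computable.

For the converse, apply Theorem \ref{thm:sim} to the machine of Lemma \ref{lem:density}. Let $\alpha,\beta$ be the constants normalized to $r=1$. For GS and GA we obtain the rate $\rho$ given by
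\begin{equation}\label{exponent}
\log\frac1\rho=\frac{\log(1/\eta)}{r}\cdot\frac{KT}{\alpha+\beta\xi}
\end{equation}
for every limit computable $\xi\in[0,1]$.

For SA we obtain \eqref{exponent} from the tensor product of $r$ copies of the input, which has $rd$ modes. Its marginals are those of the factors, and a step acts on one factor. A factor that has made $k$ steps has its largest marginal error in $[0.98\Lambda_k,1.02\Lambda_k]$, and $\Lambda_{k+1}\le\eta\Lambda_k$. So SA always advances a factor that has made the fewest steps. Hence the exponent is divided by $r$.

This also holds for small rescalings of the product, since such a rescaling is a product of small rescalings of the factors.

If $\rho$ is limit computable, so is the solution $\xi$ of \eqref{exponent}. It remains to choose $\eta$ and $r$ so that $\xi\in[0,1]$. In (a) we use choice (i) for GS. Then $\alpha,\beta$ do not depend on $\eta$, and the numbers $\log(1/\eta)/r$ are dense in $(0,\infty)$. So a choice exists for every $\rho\in(0,1)$.

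In (b) we fix $\eta$ and use choice (ii). The intervals $[r\alpha,r(\alpha+\beta)]$ overlap for $r\ge\alpha/\beta$. So a choice of $r$ exists for all $\rho$ close to $1$.

For (c) use a machine that prints about $2^i$ ones and then about $2^i$ zeros, for $i=1,2,\ldots$.
\end{proof}

Part (b) covers two more classical methods. By the $LDL^\top$ factorization and the four squares theorem, a rational positive definite $H$ with unit diagonal equals $MM^\top$, where $M$ is rational and has linearly independent unit rows. The greedy Kaczmarz method for $M\x=\bb$, started at $\0$, has the same residuals as GS for $H$. So does matching pursuit with the rows of $M$ as the dictionary, applied to $M^\top H^{-1}\bb$.

\subsection{Fast and slow convergence}\label{subsec:gap}
Apply Theorem \ref{thm:sim} to a universal machine whose output is $0$ until the simulated computation halts, and $1$ afterwards. For each of the three algorithms we get a fixed $\cU$, $H$ or $U$, and two different rates between which no algorithm can decide. For SA and GS we now move these rates to the two ends of $(0,1)$.

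\begin{theorem}\label{thm:gap}
There is $d\in\N$ with the following property. For each $\delta>0$ there exist $n\in\N$ and an algorithm which assigns to each Turing machine a rational positive tensor $\cA\in\otimes^d\R^n$, such that SA with uniform marginals satisfies
\begin{align*}
\limsup_{k\to\infty} R_k^{1/k}&<\delta&&\text{if the machine does not halt},\\
\liminf_{k\to\infty} R_k^{1/k}&>1-\delta&&\text{if the machine halts}.
\end{align*}
All these tensors are scalings of one tensor. The same statement holds for GS, with a fixed rational matrix whose order does not depend on $\delta$, and a computed rational vector $\bb$.
\end{theorem}
\begin{proof}
We add a direction in which convergence is slow. An exact cancellation keeps the error orthogonal to it until the machine halts.

\emph{Step 1: twin edges.} Take the circuit of the universal machine just described. Let its output gate $\gamma$ be located at $j\in V_1$. Add at $j$ a gate $\gamma'$ which negates $\bar\gamma$. Add also a last gate at $j$, fed by two empty pendant edges $e=jl$ and $e'=jl'$. The edge $e$ is charged by $\gamma,\bar\gamma$, and the edge $e'$ by $\gamma,\bar\gamma,\gamma'$.

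Neither edge is ever due. So we can give them the same label, and Lemma \ref{lem:schedule} remains valid. The edge $e$ holds at most one token. Until $\gamma'$ first has value $1$, the two markers leave $j$ together. Afterwards the marker of $e'$ makes extra round trips, and stays ahead.

Let $\Delta_k=a_{e,j}-a_{e',j}$, evaluated at $\z^{(k)}$. Each of these coordinates is multiplied by $\theta_e^2$ when its marker leaves $j$. If the machine does not halt, then $\Delta_k=0$ for all $k$. Otherwise there is $k_0$ such that
\begin{equation}\label{Delta}
\Delta_k=0\ \text{ for }k<k_0,\qquad c\,\eta^{t_k}\le\Delta_k\le C\eta^{t_k}\ \text{ for }k\ge k_0.
\end{equation}

We use choice (i) for GS. A round then takes at most $2\sum_jn_j$ steps, and this number does not depend on $\eta$. Fix $\eta$ so small that $\limsup R_k^{1/k}<\delta$ for a run that follows the schedule. From now on $c,C>0$ and the implied constants depend only on $G$ and $\eta$.

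\emph{Step 2: the slow direction.} Choose distinct $p,q\in V_1\setminus\{j\}$. Let $f_{*,p},f_{*,q}$ be unit vectors of constant modulus and mean zero that depend only on the spare coordinate $*$. For a small rational $\kappa>0$ put $\lambda=1-C_0\kappa$ and $f=f_{e,j}-f_{e',j}$. Define
\[
H'=H-\lambda\bigl(f_{*,p}f_{*,q}^\top+f_{*,q}f_{*,p}^\top\bigr)-\kappa\bigl(f_{*,p}f^\top+ff_{*,p}^\top\bigr).
\]
For GS we use the matrix $DH'D$. For SA we use the tensor $\cU'$ with entries
\[
u_{i_1,\ldots,i_d}\bigl(1-\lambda f_{*,p}(i_p)f_{*,q}(i_q)\bigr)-\kappa n^{-d}f_{*,p}(i_p)f(i_j).
\]
Fix an integer $C_0\ge4$ so large that $\cU'$ is positive. Its marginals are uniform, and \eqref{marg} holds for its scalings with $H'$ in place of $H$. The last term of $H'$ has norm $\sqrt2\kappa$. Hence $H'$ has one eigenvalue $\mu\in[(C_0-2)\kappa,(C_0+2)\kappa]$, and its other eigenvalues lie in $[1/2,3]$.

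We start GS at $\y^{(0)}=\varepsilon\z^{(0)}$. We start SA at the normalized product of $\cU'$ with the factors $1+\varepsilon a_{x,i}f_{x,i}$, one for each edge $x$ and each end $i$ of $x$. Here $a_{x,i}$ are the coordinates of $\z^{(0)}$. For SA this gives $\y^{(0)}=\varepsilon\z^{(0)}+O(\varepsilon^2)$. The rational number $\varepsilon$ is chosen last.

\emph{Step 3: before halting.} We claim that the added terms do not change the residuals at $\y^{(k)}$ as long as $\Delta_k=0$. For GS this is clear, as $\y^{(k)}=\varepsilon\z^{(k)}$ is orthogonal to $f,f_{*,p},f_{*,q}$.

For SA, the product form \eqref{defU} shows that the scaling stays a product of one factor for each end of each edge. The two factors of an edge undergo matrix scaling, independently of the other edges. The edges $e,e'$ have the same matrix and the same initial factors. Round $0$ fires $j$ before $l,l'$, and after it a firing affects an edge only when its marker moves. So the factors of $e$ and $e'$ at $j$ are equal as long as $\Delta_k=0$.

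No factor depends on a spare coordinate. Hence both added terms contribute zero to the marginal of any mode other than $p$, by summation over the spare coordinate of $p$. For the mode $p$, the term with $\lambda$ vanishes on summation over the spare coordinate of $q$. The term with $\kappa$ vanishes because $f$ changes sign when the coordinates $e,e'$ of the mode $j$ are exchanged, together with the coordinate $e$ of $l$ and the coordinate $e'$ of $l'$. This proves the claim.

For GS we must check again that a firing is not interrupted. The term with $\kappa$ adds $O(\kappa\Lambda_k)$ to \eqref{cross}. When $p$ fires, the signs of its residuals are given by a coordinate $\chi_x$ with $x\ne*$. For any $S\subset I_p$ we have $|\sum_S\chi_x\chi_*|\le n_p/2$. As $D_p=D_q$ and $n_p=n_q$, the residuals in $I_q$ stay below $0.6\Lambda_k$. The same holds with $p,q$ exchanged.

Thus the algorithm follows the schedule forever if the machine does not halt. This proves the first inequality.

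\emph{Step 4: after halting.} Put $\Lambda=\Lambda_{k_0}$, and let $k_1$ be the first $k$ with $\Lambda_k\le\kappa^{3/2}\Lambda$. Then $k_1-k_0=O(\log(1/\kappa))$. Start from $\varepsilon\z^{(k_0)}$, and perform the scheduled firings up to $k_1$ in the quadratic model with the operator $H'$. Let $b_p,b_q$ be the coordinates along $f_{*,p},f_{*,q}$. The modified updates are
\begin{align*}
b_p&\leftarrow\lambda b_q+\kappa(a_{e,j}-a_{e',j}),& b_q&\leftarrow\lambda b_p,\\
a_{e,j}&\leftarrow\theta_ea_{e,l}+\kappa b_p,& a_{e',j}&\leftarrow\theta_ea_{e',l'}-\kappa b_p.
\end{align*}
Let $B$ be the maximum of $|b_p|,|b_q|$ over these firings. Since $\theta_e\le1/2$, the coordinates $a$ differ from those of $\varepsilon\z^{(k)}$ by at most $2\kappa B$. By \eqref{Delta},
\[
B\le C\kappa\Lambda+4\kappa^2(k_1-k_0)B.
\]
So $B=O(\kappa\Lambda)$ for small $\kappa$, and the differences are $O(\kappa^2\Lambda)=O(\sqrt\kappa\Lambda_k)$.

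In particular $a_{e,j}-a_{e',j}\ge c\Lambda_k$, and $b_p,b_q$ are nonnegative. After two complete rounds both are at least $c\kappa\Lambda$. Each later firing multiplies their minimum by at least $\lambda$, and $\lambda^{k_1-k_0}\ge1/2$ for small $\kappa$. So at $k_1$ the error has norm at least $c\kappa\Lambda/2$.

Both $p$ and $q$ fire in every round. The updates above therefore show that the residuals along $f_{*,p},f_{*,q}$ are
\[
O\bigl((1-\lambda^2)B+\kappa\Lambda_k\bigr)=O(\sqrt\kappa\Lambda_k).
\]
Hence all residuals are within $O(\sqrt\kappa\Lambda_k)$ of those in the original model. Fix a small $\kappa$, and then let $\zeta,\varepsilon$ be small. By \eqref{track} at $k_0$, and since only $k_1-k_0$ further firings are involved, the same estimates hold for the actual iterates. So the algorithm does follow the schedule up to $k_1$.

At $k_1$ the residual is $O(\kappa^{3/2}\Lambda)$. Hence the component of the error orthogonal to the eigenvector of $\mu$ is $O(\kappa^{3/2}\Lambda)$, which is an $O(\sqrt\kappa)$ fraction of the whole error.

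We now apply Lemma \ref{lem:slow}. The objective function decreases at each step and has a nondegenerate minimum at $\0$. So for small $\varepsilon$ all later errors are so small that the quadratic terms are negligible compared with $\mu\|\y\|$. By the equivalence of norms, the greedy rule satisfies the assumption of that lemma with a constant that does not depend on $\kappa$. We obtain $\liminf R_k^{1/k}\ge1-C\kappa$. This exceeds $1-\delta$ for small $\kappa$.

The choice of $\kappa$ does not depend on the Turing machine. The choice of $\varepsilon$ depends only on the initial timers, and not on $k_0$. Hence the input is computable.
\end{proof}

\appendix
\section{Two lemmas on partial minimization}\label{app}
The first lemma shows that the nonlinear terms never disturb the simulation. A large counter is stored in a very small component of the error. The point is that this component is still larger than the square of the whole error.

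\begin{lemma}\label{lem:track}
Let the maps $F_j$ be admissible, and let $\zeta\in(0,1)$. There is $\varepsilon_0>0$ such that \eqref{track} holds whenever $0<\varepsilon\le\varepsilon_0$ and $\|\y^{(0)}-\varepsilon\z^{(0)}\|\le\varepsilon\varepsilon_0$.
\end{lemma}
\begin{proof}
For $i\le k$ let $L_{k,i}=DF_{j_{k-1}}(\0)\cdots DF_{j_i}(\0)$. We claim that
\begin{equation}\label{cocycle}
\|L_{k,i}\|\le C\eta^{\,t_k-(2-\sigma)t_i}.
\end{equation}
On $\bE_1$ this product vanishes unless $t_k-t_i$ is bounded, so \eqref{cocycle} holds there.

The space $\bE_0$ is the sum of invariant planes, one for each edge $e=jl$. Suppose that the marker of $e$ moves $x$ times during the firings $i,\ldots,k-1$. Then the firings of $j$ and $l$ alternate at least $x-1$ times. So the norm of $L_{k,i}$ on the plane of $e$ is at most $C\theta_e^x$. On the other hand,
\[
h_e(k)-h_e(i)\le x(w_{jl}+w_{lj})/2+T.
\]
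Hence this norm is at most $C\eta^{h_e(k)-h_e(i)}$, and Lemma \ref{lem:schedule}(d) gives \eqref{cocycle}.

We prove \eqref{track} by induction on $k$. If it holds for all $i<k$, then $\|\y^{(i)}\|\le C\varepsilon\eta^{t_i}$ for these $i$. By Taylor's formula,
\[
\y^{(k)}-\varepsilon\z^{(k)}=L_{k,0}(\y^{(0)}-\varepsilon\z^{(0)})+\sum_{i<k}L_{k,i+1}\,O(\varepsilon^2\eta^{2t_i}).
\]
The integers $t_i$ increase strictly, with gaps at most $T$. By \eqref{cocycle} the norm of the right side is at most
\[
C\varepsilon\eta^{t_k}\Bigl(\varepsilon_0+\varepsilon\sum_{i\ge0}\eta^{\sigma t_i}\Bigr).
\]
The series converges, so this is at most $\zeta\Lambda_k$ for small $\varepsilon_0$.
\end{proof}

The second lemma shows that a greedy method cannot escape from a narrow valley.

\begin{lemma}\label{lem:slow}
Let $0<c\le1$. Let $H$ be symmetric, with an eigenvalue $0<\mu\le c^4/5120$ and a corresponding unit eigenvector $\mathbf v$. Assume that its other eigenvalues lie in $[1/2,3]$. Let
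\[
\y_{k+1}=\y_k-\Pi_kH\y_k+\mathbf r_k,
\]
where $\Pi_k$ are orthogonal projections and
\[
\Pi_kH\Pi_k=\Pi_k,\qquad\|\Pi_kH\y_k\|\ge c\|H\y_k\|,\qquad\|\mathbf r_k\|\le\mu\|\y_k\|/2.
\]
Write $\y_k=a_k\mathbf v+\x_k$ with $\x_k\perp\mathbf v$, and put $\|\x\|_H^2=\langle H\x,\x\rangle$. If $a_0\neq0$ and $\|\x_0\|_H\le c^2|a_0|/64$, then
\[
\liminf_{k\to\infty}\|\y_k\|^{1/k}\ge1-162\mu/c^2.
\]
\end{lemma}
\begin{proof}
Let $\tau_k=\|\x_k\|_H/|a_k|$, and assume that $\tau_k\le c^2/64$. Then $\|\mathbf r_k\|\le\mu|a_k|$. Put $\mathbf d=\Pi_kH\y_k$. We have $\langle H\y_k,\mathbf d\rangle=\|\mathbf d\|_H^2=\|\mathbf d\|^2$, and $\|\mathbf d\|^2\ge c^2\|H\x_k\|^2\ge c^2\|\x_k\|_H^2/2$. Therefore
\begin{align*}
\|\x_k-\mathbf d\|_H^2&=\|\x_k\|_H^2-\|\mathbf d\|^2+2\mu a_k\langle\mathbf v,\mathbf d\rangle\\
&\le(1-c^2/4)\|\x_k\|_H^2+2\mu^2a_k^2.
\end{align*}
The projection on $\mathbf v^\perp$ does not increase $\|\cdot\|_H$. Also $\|\mathbf d\|\le\mu|a_k|+2\|\x_k\|_H$. Hence
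\[
\|\x_{k+1}\|_H\le(1-c^2/8)\|\x_k\|_H+4\mu|a_k|,\qquad |a_{k+1}|\ge(1-2\mu-2\tau_k)|a_k|.
\]
As $2\mu+2\tau_k\le c^2/16$, we get $\tau_{k+1}\le(1-c^2/16)\tau_k+5\mu$. By induction $\tau_k\le c^2/64$ for all $k$, and $\limsup\tau_k\le80\mu/c^2$. The lower bound on $|a_{k+1}|$ now gives the lemma.
\end{proof}

\end{document}
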